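# A Short Convergence Proof for Long-Term Fair Retraining, with a Corrected Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Zhang (2022) train long-term fair decision models by repeated risk minimization (RRM). Their main theorem concerns $\gamma$-strongly convex, $\beta$-jointly smooth losses and $c$-sensitive attributes of diameter $m$ over $t^*$ time steps. Its printed condition, $2mc(t^*-1)<\beta/\gamma$, has the ratio inverted, and we show that the statement is false in that form. We give a short, self-contained proof of the intended theorem under a condition weaker by a factor of two: exact RRM on the population distributions converges linearly to a unique stable point if $mc(t^*-1)<\gamma/\beta$. The proof changes the deployed model at one time step and bounds the movement of the minimizer directly. It needs no Wasserstein distance, duality theorem or multi-step sensitivity lemma. For every $t^*\ge2$, no larger multiple of $\gamma/\beta$ is a valid threshold for all instances.

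## Introduction

A classifier that is used repeatedly changes the population it classifies. A lending decision, for example, affects the credit record on which the next application is judged. Hu and Zhang (2022) model this feedback with a time-lagged causal graph and train a model that balances utility, short-term fairness and fairness at a horizon $t^*$. The fairness losses are evaluated on distributions that the model itself produces, so training alternates between computing these distributions and refitting. Their Theorem 1 asserts that this procedure converges at a linear rate.

Two issues arise in proving the theorem. The first concerns its statement. It is based on Theorem 3.5 of Perdomo et al. (2020), whose condition $\varepsilon<\gamma/\beta$ is quoted as $\varepsilon<\beta/\gamma$. The inversion carries over to Theorem 1, which is false as printed (Proposition 1 below). The intended condition is
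$$2mc(t^*-1)<\gamma/\beta. \tag{1}$$

The second issue concerns the argument, which has two layers. One layer bounds the Wasserstein distance between the attribute distributions that two models produce after many steps. The other is the general contraction theorem for RRM, which uses Kantorovich–Rubinstein duality to turn that distance into a bound on the retrained parameters.

In this paper, we replace both layers with one elementary estimate. We allow a different model at each time step and change only one of them. The past and the later transitions are then unaffected, so the definition of $c$-sensitivity, which concerns a single transition, applies directly. It shows that the minimizer moves by at most $\beta mc/\gamma$ times the size of the change. Making $t^*-1$ such changes proves the theorem, without the factor $2$ in (1). Beyond elementary convexity, we use only the mean value theorem and Banach's fixed-point theorem.

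**Related Work.** The closest work is Hu and Zhang (2022). We compare with the argument laid out in their main text, since the version we consulted does not include its appendix. The shortest proof of the general contraction theorem known to us is in Hardt and Mendler-Dünner (2023). It uses duality, and applying it here still requires a multi-step sensitivity bound. Recent extensions also start from a sensitivity assumption on the distribution map (Anagnostides et al. 2026; Lee and Zrnic 2026). The multi-step bound could be obtained from the total variation estimates of Abate, Redig and Tkachev (2014). That route would also save the factor $2$, but it keeps both layers.

Our two devices are classical. Changing one step at a time is the hybrid argument (Goldwasser and Micali 1984), and is related to the simulation lemma of reinforcement learning (Kearns and Singh 2002). Comparing two minimizers by adding their optimality inequalities is standard in stability analysis (Bonnans and Shapiro 2000; Bousquet and Elisseeff 2002). The simplification comes from applying the hybrid argument to the minimizers themselves. Finally, Perdomo et al. (2020, Proposition 3.6) show that RRM can fail when $\varepsilon\ge\gamma/\beta$. Our examples produce the same kind of instability inside the fairness model.

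## Preliminaries

Uppercase letters denote random variables and lowercase letters denote their values. Superscripts on $\mathbf X$ and $Y$ are time indices, and norms are Euclidean.

### Sequential Decision Model

We work in the setting of Hu and Zhang's theorem. There is a protected attribute $S\in\{s^+,s^-\}$, and at each time $t\le t^*$ there are attributes $\mathbf X^t$ and a decision $Y^t\in\{-1,1\}$. Deploying a model $h_\theta$, with $\theta\in\mathbb R^d$, draws decisions from a distribution $P_\theta(y\mid \mathbf x,s)$ that is differentiable in $\theta$. The next attributes are drawn from $P(\mathbf x'\mid\mathbf x,y)$. For fixed $s$, the attributes therefore form a Markov chain with transitions
$$K_\theta(\mathbf x'\mid\mathbf x)=\sum_y P_\theta(y\mid\mathbf x,s)\,P(\mathbf x'\mid\mathbf x,y).$$
We suppress the dependence of these transitions on $s$ and $t$. For continuous attributes, sums over attribute values are integrals and $P(\mathbf x'\mid\mathbf x,y)$ is a density.

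### Strong Convexity and Contractions

A $\nu$-strongly convex function $F:\mathbb R^d\to\mathbb R$, with $\nu>0$, has a unique minimizer $a$, and
$$F(b)-F(a)\ge\tfrac\nu2\|a-b\|^2\quad\text{for all } b. \tag{2}$$
Indeed, $F(a)\le F((1-p)a+pb)\le(1-p)F(a)+pF(b)-\frac\nu2p(1-p)\|a-b\|^2$ for $0<p<1$. Subtract $F(a)$, divide by $p$, and let $p\to0$.

Banach's theorem states that a $q$-Lipschitz map $G:\mathbb R^d\to\mathbb R^d$ with $q<1$ has a unique fixed point $\bar\theta$. Its iterates satisfy $\|\theta_i-\bar\theta\|\le q^i\|\theta_0-\bar\theta\|$.

## Formulating the Retraining Map

We write $\theta$ for the deployed parameter and $w$ for the parameter being fitted. Given a surrogate function $\phi$, a *loss* is any of the functions $\ell(\mathbf x;w)=\phi(y\,h_w(\mathbf x,s))$ with $y$ and $s$ fixed. Let the weights $\lambda_u,\lambda_l,\lambda_s\ge0$ sum to one. Up to an additive constant, the objective in Hu and Zhang's Problem Formulation 2 is
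$$L_\theta(w)=\lambda_u\sum_{t=1}^{t^*}\mathbb E\big[\phi(Y^th_w(\mathbf X^t,S))\big]+\sum_j\alpha_j\,\mathbb E_{j,\theta}\big[\ell_j(\mathbf X^{t_j};w)\big].$$
The first sum is the utility loss. It uses the historical distribution and does not depend on $\theta$. The second sum lists the fairness terms:

- There are two long-term terms, with $t_j=t^*$, $\alpha_j=\lambda_l/2$, and losses $\phi(-h_w(\mathbf x,s^-))$ and $\phi(h_w(\mathbf x,s^-))$.
- For each $t\le t^*$ there are two short-term terms, with $t_j=t$, $\alpha_j=\lambda_s/t^*$, and losses $\phi(-h_w(\mathbf x,s^+))$ and $\phi(h_w(\mathbf x,s^-))$.

The expectation $\mathbb E_{j,\theta}$ is over a chain with transitions $K_\theta$ whose initial distribution does not depend on $\theta$. The path-specific intervention of term $j$ fixes the values of $S$ used in the initial distribution and in the decisions. These values play no role in the proof. The total weight of all terms is
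$$W=t^*\lambda_u+\sum_j\alpha_j=t^*\lambda_u+\lambda_l+2\lambda_s.$$

**Definition 1 (RRM).** Let $G(\theta)=\arg\min_wL_\theta(w)$, where the objective is understood to be finite. RRM is the iteration $\theta_{i+1}=G(\theta_i)$. A *stable point* is a fixed point of $G$.

## Convergence Analysis of RRM

### Assumptions

Let $m<\infty$ bound the distance between any two values of $\mathbf X^t$, for each $t\le t^*$. We assume the following.

- **(A1)** Every loss is differentiable and $\gamma$-strongly convex in $w$, with $\gamma>0$.
- **(A2)** For every loss and every $w$, the gradient $\nabla_w\ell(\mathbf x;w)$ is $\beta$-Lipschitz in $\mathbf x$.
- **(A3)** At every time step, $\|\nabla_\theta K_\theta(\mathbf x'\mid\mathbf x)\|\le c\sum_yP(\mathbf x'\mid\mathbf x,y)$ for all $\theta,s,\mathbf x,\mathbf x'$.

Assumption (A3) is Hu and Zhang's $c$-sensitivity. Assumption (A2) is part of $\beta$-joint smoothness, which requires the gradient to be $\beta$-Lipschitz both in the data point and in $w$.

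Let $\mathbf x,\tilde{\mathbf x}$ be values of $\mathbf X^t$. The mean value theorem, applied to $w\mapsto\ell(\mathbf x;w)-\ell(\tilde{\mathbf x};w)$ and to $\theta\mapsto K_\theta(\mathbf x'\mid\mathbf x)$, turns (A2) and (A3) into
$$\big|[\ell(\mathbf x;b)-\ell(\mathbf x;a)]-[\ell(\tilde{\mathbf x};b)-\ell(\tilde{\mathbf x};a)]\big|\le\beta m\|a-b\|, \tag{3}$$
$$\big|K_\theta(\mathbf x'\mid\mathbf x)-K_{\theta'}(\mathbf x'\mid\mathbf x)\big|\le c\|\theta-\theta'\|\sum_yP(\mathbf x'\mid\mathbf x,y). \tag{4}$$

### Changing One Time Step

**Definition 2 (Schedule).** A schedule $\mathbf u=(u_1,\dots,u_{t^*-1})$ deploys the parameter $u_k$ at time $k$. We define $\mathbb E_{j,\mathbf u}$, $L_{\mathbf u}$ and $G(\mathbf u)$ as above, using $K_{u_k}$ for the transition from time $k$ to time $k+1$. In particular, $G(\theta)=G(\theta,\dots,\theta)$.

Schedules need no extra integrability assumption. Subtracting $\ell(\mathbf x;0)$ from each loss leaves RRM unchanged and, by (3), makes each loss bounded in $\mathbf x$. By (A1), $L_{\mathbf u}$ is $\gamma W$-strongly convex, so $G(\mathbf u)$ is well defined.

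Let $\omega_k=\frac1W\sum_{j:\,t_j>k}\alpha_j\le1$ be the share of the weight carried by fairness terms after time $k$.

**Lemma 1.** *Assume (A1)–(A3). If two schedules $\mathbf u$ and $\mathbf v$ differ only at time $k$, then*
$$\|G(\mathbf u)-G(\mathbf v)\|\le\frac{\beta mc}{\gamma}\,\omega_k\,\|u_k-v_k\|.$$

*Proof.* Put $a=G(\mathbf u)$, $b=G(\mathbf v)$, $r=\|a-b\|$ and $\delta=\|u_k-v_k\|$. Let $D_j=\ell_j(\mathbf X^{t_j};b)-\ell_j(\mathbf X^{t_j};a)$. By (2), both $L_{\mathbf u}(b)-L_{\mathbf u}(a)$ and $L_{\mathbf v}(a)-L_{\mathbf v}(b)$ are at least $\gamma Wr^2/2$. In their sum, the utility terms and the terms with $t_j\le k$ cancel, leaving
$$\gamma Wr^2\le\sum_{j:\,t_j>k}\alpha_j\big(\mathbb E_{j,\mathbf u}[D_j]-\mathbb E_{j,\mathbf v}[D_j]\big). \tag{5}$$

Fix $j$ with $t_j>k$. By (3), $D_j$ takes values in an interval of length $\beta mr$. Let $C$ be its midpoint, and let $f(\mathbf x')$ be the expectation of $D_j-C$ when the chain is run from $\mathbf X^{k+1}=\mathbf x'$. Then $|f|\le\beta mr/2$. The schedules agree after time $k$, so they give the same $f$. They agree before time $k$, so they give the same distribution $\mu$ of $\mathbf X^k$. By (4),
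$$\begin{aligned}
\mathbb E_{j,\mathbf u}[D_j]-\mathbb E_{j,\mathbf v}[D_j]
&=\sum_{\mathbf x,\mathbf x'}\mu(\mathbf x)\big(K_{u_k}(\mathbf x'\mid\mathbf x)-K_{v_k}(\mathbf x'\mid\mathbf x)\big)f(\mathbf x')\\
&\le c\delta\cdot\frac{\beta mr}{2}\sum_{y=\pm1}\sum_{\mathbf x,\mathbf x'}\mu(\mathbf x)P(\mathbf x'\mid\mathbf x,y)\;=\;\beta mc\,r\delta.
\end{aligned}$$
Substituting into (5) gives $\gamma r^2\le\beta mc\,\omega_k\,r\delta$, which implies the claim. ∎

The main theorem follows by changing the time steps in turn.

**Theorem 1.** *Assume (A1)–(A3), and let*
$$q=\frac{\beta mc}{\gamma}\sum_{k=1}^{t^*-1}\omega_k\;\le\;\frac{\beta mc(t^*-1)}{\gamma}.$$
*If $q<1$, there is a unique stable point $\bar\theta$, and RRM satisfies $\|\theta_i-\bar\theta\|\le q^i\|\theta_0-\bar\theta\|$ from every $\theta_0$. In particular, this holds if $mc(t^*-1)<\gamma/\beta$, and hence under (1).*

*Proof.* Pass from $(\theta,\dots,\theta)$ to $(\theta',\dots,\theta')$ one entry at a time. Lemma 1 and the triangle inequality give $\|G(\theta)-G(\theta')\|\le q\|\theta-\theta'\|$. Banach's theorem completes the proof. ∎

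The rate also shows the effect of the weights. Term $j$ is counted for $t_j-1$ values of $k$, and $\sum_j\alpha_j(t_j-1)=(\lambda_l+\lambda_s)(t^*-1)$. Therefore
$$q=\frac{\beta mc(t^*-1)}{\gamma}\cdot\frac{\lambda_l+\lambda_s}{t^*\lambda_u+\lambda_l+2\lambda_s}.$$
Under (A1)–(A3), RRM thus converges whenever $\beta mc(1-\lambda_u)<\gamma\lambda_u$, a condition with no explicit dependence on the horizon.

## Counterexamples

The next two results explain the choice of threshold. They are not used in the proof above, and their verification is in the appendix. The first refutes the printed statement using a linear model, the squared surrogate and sigmoid decision probabilities.

**Proposition 1.** *There is an instance with $t^*=2$, equal weights, $\gamma$-strongly convex and $\beta$-jointly smooth losses, and $c$-sensitive attributes, in which $2mc(t^*-1)<\beta/\gamma$ but RRM fails to converge from every $\theta_0\ne0$. Hu and Zhang's initialization is one such $\theta_0$.*

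The second shows that the threshold $\gamma/\beta$ for $mc(t^*-1)$ cannot be raised if it is to hold for all weights.

**Proposition 2.** *For every $t^*\ge2$ and $Q>1$, there is an instance with $\lambda_l=1$, $\gamma$-strongly convex and $\beta$-jointly smooth losses, and $c$-sensitive attributes, in which $mc(t^*-1)=Q\gamma/\beta$ and RRM fails to converge from every $\theta_0\ne0$.*

## Conclusions and Future Work

We proved the corrected form of Hu and Zhang's convergence theorem from a single estimate on changing one decision step. The proof removes a factor of two from the condition, and the resulting constant is optimal among conditions that do not involve the weights.

Like the original theorem, our result concerns exact minimization of the population objective with bounded attributes. It does not cover sampling error, unbounded attributes, or the ReLU clipping of the fairness terms used in Hu and Zhang's experiments. These are natural directions for extending the argument.

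## Ethics Statement

Convergence to a stable point does not certify fairness. The objective only penalizes violations of the fairness constraints, so a stable model must still be checked against them.

## Appendix

Both examples have a scalar attribute and a scalar parameter, and nothing depends on $S$. Take $\phi(z)=(1-z)^2$ and $h_w(x,s)=w+\kappa x$ with $\kappa>0$. The losses are $(w+\kappa x-y)^2$. They are $\gamma$-strongly convex with $\gamma=2$, and $\beta$-jointly smooth with $\beta=2\sqrt{1+\kappa^2}$ for the data point $(x,y)$. Let $\sigma(z)=1/(1+e^{-z})$, so that $0<\sigma'\le\sigma'(0)=1/4$.

We use the following observation. Suppose that $G$ is continuous and strictly decreasing, with $G(0)=0$ and $G'(0)<-1$. Then RRM does not converge from any $\theta_0\neq0$. Indeed, a limit would have to be the only fixed point, $0$. By injectivity no iterate equals $0$, and $|G(\theta)|>|\theta|$ for all sufficiently small $\theta\ne0$, so the iterates cannot tend to $0$.

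### Proof of Proposition 1

Let $t^*=2$, $\kappa=10$ and $\lambda_u=\lambda_l=\lambda_s=1/3$. Set $\mathbf X^1=0$, $\mathbf X^2=Y^1$ and $P_\theta(1\mid x,s)=\sigma(h_\theta(x,s))$. Then $m=2$, and (A3) holds with $c=1/4$. Thus
$$2mc(t^*-1)=1<\sqrt{101}=\beta/\gamma.$$
Choose historical decisions with $\mathbb E[Y^1]=1/10$ and $\mathbb E[Y^2]=9/10$. Since $\phi(z)+\phi(-z)=2+2z^2$, up to a constant we have
$$3L_\theta(w)=\mathbb E\big[(w-Y^1)^2\big]+\mathbb E\big[(w+10Y^1-Y^2)^2\big]+w^2+2\,\mathbb E_\theta\big[(w+10\mathbf X^2)^2\big].$$
Half of the derivative in $w$ is $5w+20\,\mathbb E_\theta[\mathbf X^2]$, and $\mathbb E_\theta[\mathbf X^2]=2\sigma(\theta)-1=\tanh(\theta/2)$. Hence
$$G(\theta)=-4\tanh(\theta/2).$$
Since $G'(0)=-2$, the observation applies.

Hu and Zhang's algorithm starts by minimizing the objective without the soft intervention. This replaces $\mathbb E_\theta[\mathbf X^2]$ by its historical value $1/10$ and gives $\theta_0=-2/5\ne0$. ∎

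### Proof of Proposition 2

Let $\lambda_l=1$, $n=t^*-1$, $0<\eta<1/2$ and $\rho=1-(1-\eta)^n$. The attribute starts at $-\rho$, moves to $1-\rho$ after the first positive decision, and then stays there. Set
$$P_\theta(1\mid x,s)=2\eta\,\sigma\big(h_\theta(x,s)+\kappa\rho\big).$$
At $x=-\rho$ this probability is $2\eta\sigma(\theta)$, and at $x=1-\rho$ the transition does not depend on $\theta$. Thus $m=1$, and (A3) holds with $c=\eta/2$.

The objective is $1+\mathbb E_\theta[(w+\kappa\mathbf X^{t^*})^2]$, so
$$G(\theta)=-\kappa\,\mathbb E_\theta[\mathbf X^{t^*}]=\kappa\big[(1-2\eta\sigma(\theta))^n-(1-\eta)^n\big].$$
This map is continuous and strictly decreasing, and $G(0)=0$. For small $\eta$, define $\kappa$ by $\sqrt{1+\kappa^2}=2Q/(n\eta)$. Then $mcn=Q\gamma/\beta$, and
$$G'(0)=-Q\,\frac{\kappa}{\sqrt{1+\kappa^2}}\,(1-\eta)^{n-1}\longrightarrow-Q\qquad\text{as }\eta\to0.$$
Hence $G'(0)<-1$ for sufficiently small $\eta$, and the observation applies. ∎
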